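# Optimal Polynomial Approximations of an Aloha-like Stability Region

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\Lambda$ be the set of rate vectors that $n$ slotted Aloha users can sustain under worst-case service rates. Xie and Weber proposed bounding $\Lambda$ by removing an ellipsoid from the simplex, and judged such bounds by their volume. We determine how far this approach can go as $n\to\infty$. No ellipsoid inner bound captures more than $76.53\ldots\%$ of the volume in the limit, and theirs attains this value. Their outer bounds are too large by an exponential factor, while a suitable ball has relative error $O(1/n)$. We then find the optimal order of the relative volume error for bounds given by one polynomial inequality of any fixed degree $d\ge2$. For even $d$ it is $n^{1-d}$ for outer bounds and $n^{1-d+1/(\lfloor d/2\rfloor+1)}$ for inner bounds. For odd $d$ the two orders are exchanged. The lower bounds assume no symmetry.

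## I. Introduction

This paper concerns how accurately a single explicit inequality can describe the rates supported by slotted Aloha with $n$ users. If every queue is non-empty and user $i$ contends with probability $p_i$, then user $i$ is served at rate $p_i\prod_{j\ne i}(1-p_j)$. The resulting rate region is

$$\boxed{\Lambda\equiv\Big\{x\in\mathbb R^n_+:\ \exists\, p\in[0,1]^n:\ x_i\le p_i\prod_{j\ne i}(1-p_j),\ i\in[n]\Big\}.}$$

It is the classical inner bound on the Aloha stability region, and is exact for two users by Tsybakov and Mikhailov [4]. Massey and Mathys [5] identified it as the capacity region of the collision channel without feedback. Post [6] proved that its complement in $\mathbb R^n_+$ is convex.

Xie and Weber [1] asked for conditions on $x$ that do not involve $p$. They conjectured inner and outer bounds of the form $\mathcal S\setminus\mathcal E$, where $\mathcal S=\{x\ge0:\sum_ix_i\le1\}$ and $\mathcal E$ is an ellipsoid, and compared them by volume. Xie, Walsh and Weber [2] proved these conjectures. They also gave polyhedral and spherical bounds, and an exact membership test based on the roots of a polynomial of degree $n$. Their volume tables stop at $n=7$, where the best outer bound has about three times the volume of $\Lambda$. To our knowledge, no bound of fixed degree has been shown to have volume ratio tending to one, and no limit has been proved for general ellipsoids or higher degrees.

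For a real polynomial $P$ let $\Lambda_P=\{x\in\mathcal S:P(x)\le0\}$. The best relative errors in degree $d$ are

$$\varepsilon_I(n,d)=\inf_{\substack{\deg P\le d\\ \Lambda_P\subseteq\Lambda}}\frac{\operatorname{vol}(\Lambda\setminus\Lambda_P)}{\operatorname{vol}(\Lambda)},\qquad \varepsilon_O(n,d)=\inf_{\substack{\deg P\le d\\ \Lambda_P\supseteq\Lambda}}\frac{\operatorname{vol}(\Lambda_P\setminus\Lambda)}{\operatorname{vol}(\Lambda)}.$$

The polynomial may depend on $n$ in any way. Our main result is the following.

**Theorem 1.** *Fix $d\ge2$ and let $k=\lfloor d/2\rfloor+1$. As $n\to\infty$, with constants depending only on $d$:*

| | $\varepsilon_I(n,d)$ | $\varepsilon_O(n,d)$ |
|---|---|---|
| $d$ even | $\Theta(n^{1-d+1/k})$ | $\Theta(n^{1-d})$ |
| $d$ odd | $\Theta(n^{1-d})$ | $\Theta(n^{1-d+1/k})$ |

Parity enters as it does in the Bonferroni inequalities: truncating an alternating series gives a bound on one side only. On the other side, the test must guard against a single user whose rate is far above the rest. A polynomial of degree $d$ can penalize such a user cheaply only when that rate exceeds about $n^{-1+1/k}$. This produces the fractional exponent.

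In §II we locate the volume of $\Lambda$ and expand its boundary there. In §III we treat ellipsoids. The constructions for Theorem 1 are in §IV, and the matching lower bounds are in §V. The latter use symmetrization in the manner of Minsky and Papert [8], the Carbery–Wright inequality [7], and classical moment matching by quadrature [9]. We conclude in §VI.

## II. Volume and boundary of the set $\Lambda$

Fix $d\ge2$ and put

$$h=\lfloor d/2\rfloor,\qquad k=h+1,\qquad \sigma=(-1)^d,\qquad y=n^{-h/k}=n^{-1+1/k}.$$

Constants do not depend on $n$, and $n$ is large unless stated otherwise. We write $|\cdot|$ for the Euclidean norm, $\partial\mathcal S$ for the set of probability vectors, and $u_0=\mathbf 1/n$.

The root test of [2, Prop. 1] can be written as

$$\Lambda=\{au:\ u\in\partial\mathcal S,\ 0\le a\le r(u)\},\qquad r(u)=\sup_{t>0}\frac{t}{\prod_i(1+tu_i)}.$$

Indeed, given $t$ take $p_i=tu_i/(1+tu_i)$, and given $p$ take $t=a/\prod_j(1-p_j)$. Points on the coordinate axes are checked directly. By the AM–GM inequality,

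$$e^{-1}<\theta\equiv(1-1/n)^{n-1}=r(u_0)\le r(u)\le1.$$

For a rate vector $x$ define

$$z=ex,\qquad q_j=\sum_iz_i^j,\qquad s=q_1-1,\qquad \kappa=|s|+q_2,\qquad W=s-q_2/2.$$

For $x=au\neq0$ let

$$\Phi(x)=\log\frac{a}{r(u)}=\inf_{\lambda\in\mathbb R}\Big\{\sum_i\log(1+e^\lambda z_i)-\lambda-1\Big\}.\tag{1}$$

Thus $x\in\Lambda$ if and only if $\Phi(x)\le0$.

Part (i) of the first lemma bounds throughput in terms of Jain's fairness index. The exact tradeoff between these is determined in [3]; we include a short proof of the form we need.

**Lemma 1.** *Let $n\ge2$ and $\psi(b)=\sum_{j\ge1}\frac{b^j}{j(j+1)}$, so that $\psi(b)\le\min\{b,-\frac12\log(1-b)\}$ on $[0,1]$.*

*(i) $\log(e\,r(u))\le\psi(|u|^2)$, with equality at $u_0$.*

*(ii) On $\Lambda$ we have $q_1^2-q_2\le1$, that is, $W\le-s^2/2$.*

*(iii) On $\mathcal S\setminus\Lambda$ we have $q_2<2s(1+\sqrt{q_2})$, and hence $q_2<8s$.*

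*Proof.* Let $b=|u|^2<1$; the case $b=1$ is immediate. The function $\log(1+v)/v$ is convex, so Jensen's inequality with weights $u_i$ gives $\sum_i\log(1+tu_i)\ge b^{-1}\log(1+tb)$. Maximizing over $t$ gives $r(u)\le(1-b)^{1/b-1}=e^{\psi(b)-1}$. This proves (i).

Part (ii) follows because $q_1^2-q_2=(ea)^2(1-b)$. For (iii), take $\lambda=0$ in (1) and use $\log(1+v)\le v-\frac{v^2}{2(1+v)}$ and $z_i\le\sqrt{q_2}\le e$. ∎

The Taylor expansion of $\Phi$ contains products of power sums whose degree in $x$ is too high for our purpose. The next lemma removes them.

**Lemma 2.** *For $1\le j\le d$ there is a polynomial in $s,q_2,\dots,q_j$,*

$$V_j=s+\sum_{i=2}^j\frac{(-1)^{i-1}}{i}q_i+(\text{terms with at least two factors}),$$

*with coefficients independent of $n$ and degree at most $j$ in $x$, such that for small $\kappa$*

$$V_j=\Phi+\frac{(-1)^{j+1}}{j+1}q_{j+1}+O(\kappa|\Phi|+q_{j+2}).\tag{2}$$

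*Moreover $V_1=s$ and $V_2=W-s^2/2$. If $d\ge3$, then $V_3-V_2-q_3/3$ is a linear combination of $V_1V_2$ and $V_1^3$.*

*Proof.* The expression in (1) is convex in $\lambda$ and lies within $O(\kappa)$ of $e^\lambda-\lambda-1$ on $[-1,1]$. Its minimum is therefore attained there. Hence $\Phi=\Psi+O(q_{d+2})$, where

$$\Psi=\min_{|\lambda|\le1}\Big\{\sum_{i=1}^{d+1}\frac{(-1)^{i-1}}ie^{i\lambda}q_i-\lambda-1\Big\}.$$

Regard $s$ and $q=(q_2,\dots,q_{d+1})$ as independent variables. By the implicit function theorem, $\Psi$ is analytic near the origin. Its linear part is $s+\sum_{i\ge2}(-1)^{i-1}q_i/i$, and its quadratic part is $-\frac12(s-q_2+q_3-\cdots)^2$. Its zero set is an analytic graph $s=g(q)$.

Write $V^0(q)=V(g(q),q)$, and give $q_i$ *weight* $i-1$. We construct $V_j$ so that

$$V_j^0=\frac{(-1)^{j+1}}{j+1}q_{j+1}+(\text{terms of weight}\ge j+1).\tag{3}$$

This holds for $V_1=s$. Given $V_1,\dots,V_j$ with $j<d$, let $\tilde V=V_j+(-1)^jq_{j+1}/(j+1)$. Then $\tilde V^0$ has no terms of weight at most $j$.

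The part of $\tilde V^0$ of weight $j+1$ is $(-1)^{j+2}q_{j+2}/(j+2)$ plus a combination of products $q_{i_1+1}\cdots q_{i_m+1}$ with $m\ge2$ and $i_1+\dots+i_m=j+1$. Each such product is a nonzero multiple of the lowest-weight term of $(V_{i_1}\cdots V_{i_m})^0$. The polynomial $V_{i_1}\cdots V_{i_m}$ has degree at most $j+1$ in $x$. Subtracting suitable multiples of these polynomials from $\tilde V$ gives $V_{j+1}$. Since $g=q_2/2-q_3/3+q_2^2/8$ up to terms of weight at least three, $V_2$ and $V_3$ have the stated forms.

Both $V_j-V_j^0$ and $\Psi$ equal $s-g(q)$ times an analytic function with value one at the origin. Thus $V_j=(1+O(\kappa))\Psi+V_j^0$.

For actual power sums, Chebyshev's sum inequality gives $q_{a+1}q_{b+1}\le q_1q_{a+b+1}$. Since $z_i\le1$, each fixed monomial of weight at least $j+1$ is $O(q_{j+2})$. By Taylor's theorem, the remainder in (3) is a finite sum of such monomials plus $O(q_2^{j+1})$. This proves (2). ∎

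Note that $q_{j+2}\le\sqrt\kappa\,q_{j+1}$. Fix $\kappa_0\le(9k)^{-2}$ so small that on $\mathcal N=\{x:\kappa\le\kappa_0\}$ the error in (2) is at most $\frac12\big(|\Phi|+\frac{q_{j+1}}{j+1}\big)$ for every $j\le d$. On $\mathcal N$ we then have

$$\sigma\Phi\le0\ \Longrightarrow\ \sigma V_d\le-\frac{q_{d+1}}{2(d+1)},\tag{4}$$

$$\sigma\Phi\ge0\ \Longrightarrow\ \sigma V_d\ge\frac{|\Phi|-q_{d+1}}2.\tag{5}$$

We turn to volumes. Let $U$ be uniform on $\partial\mathcal S$, so that $U=Y/\sum_iY_i$ with independent unit exponentials $Y_i$. Put $v_n=e^{-n}/n!$ and $w(u)=(e\,r(u))^n\ge1$. Radial integration gives

$$\operatorname{vol}(X)=v_n\,\mathbb E\Big[w(U)\int_{\mathbb R}\mathbf 1\{e^\varphi r(U)U\in X\}\,ne^{n\varphi}\,d\varphi\Big].\tag{6}$$

Call $u$ *typical*, written $u\in\mathcal T$, if

$$\Big|n^{j-1}\sum_iu_i^j-j!\Big|\le\sqrt y\qquad(2\le j\le d+2).$$

**Lemma 3.** *Uniformly on $\mathcal T$, $e\,r(u)=1+(1+o(1))/n$. For every fixed $m$, $\mathbb P(U\notin\mathcal T)=O(n^{-m})$, and the points of $\Lambda$ with atypical direction have volume $O(n^{-m})v_n$. Consequently $\operatorname{vol}(\Lambda)\sim e\,v_n$.*

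*Proof.* At $x=r(u)u$ with $u\in\mathcal T$, Lemma 1 gives $\kappa=O(1/n)$. Then (2) gives $s=q_2/2+O(q_3)=(1+o(1))/n$.

The $2p$-th moment of $n^{-1}\sum_iY_i^j-j!$ is $O(n^{-p})$ for every integer $p\ge1$. Since $\sqrt y=n^{-1/2+1/(2k)}$, Markov's inequality bounds $\mathbb P(U\notin\mathcal T)$ as claimed.

By Lemma 1, $w(u)\le(1-\max_iu_i)^{-n/2}$. The density of $U_1$ is $(n-1)(1-v)^{n-2}$, so $\mathbb E\,w(U)^{3/2}=O(n)$. Hölder's inequality now bounds the atypical volume. Finally, $w\to e$ uniformly on $\mathcal T$. ∎

Let $\ell=C_0(\log n)/n$, with $C_0$ a large constant, and define

$$\Sigma=\{au:u\in\mathcal T,\ |\Phi|\le\ell\},\qquad \mathcal D=\{x\in\mathcal S:s\ge\ell,\ q_2\le s^2+s/50\}.$$

Put $\bar V_j=V_j+(-1)^jj!\,n^{-j}$. On $\Sigma$ we have $q_j=n^{1-j}(j!+O(\sqrt y))$ for $j\le d+2$. Hence (2) gives, uniformly on $\Sigma$,

$$\bar V_j=(1+o(1))\Phi+O(\sqrt y\,n^{-j}),\qquad W=(1+o(1))\Phi+O(n^{-2}).\tag{7}$$

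On $\mathcal D$ we have $W\ge s/8$, because $s\le e-1$. The next lemma shows that these two sets control the volume error.

**Lemma 4.** *Let $n^{-d}\le\eta\le1/n$, and suppose $P=(1+o(1))\Phi+O(\eta)$ uniformly on $\Sigma$. Then $\operatorname{vol}(\Lambda\setminus\Lambda_P)=O(n\eta)\operatorname{vol}(\Lambda)$. If also $P>0$ on $\mathcal D$, then $\operatorname{vol}(\Lambda_P\setminus\Lambda)=O(n\eta)\operatorname{vol}(\Lambda)$.*

*Proof.* Within $\Sigma$, the two sets differ only where $|\Phi|=O(\eta)$. By (6) this part has volume $O(n\eta)v_n$. The set $\Lambda\setminus\Sigma$ has volume $O(n^{-C_0})v_n$, by (6) and Lemma 3. This proves the first claim.

For the second, it remains to bound the volume of $\mathcal S\setminus(\Lambda\cup\Sigma\cup\mathcal D)$. Since $\Phi\le s$, the points of this set with $s<\ell$ have atypical direction. Their volume is at most $v_n(1+\ell)^n\,\mathbb P(U\notin\mathcal T)=O(n^{-d})v_n$.

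Now let $s\ge\ell$, and fix a large integer $m$. If the $m$ largest $z_i$ sum to at most $s'=(1+1/m)s$, then

$$q_2\le s'^2+es'/m\le s^2+s/50,$$

so $x\in\mathcal D$. The probability that some $m$ coordinates of $U$ sum to more than $v$ is at most

$$\binom nm\mathbb P\big(\mathrm{Bin}(n-1,v)<m\big)\le n^{2m}(1-v)^{n-m}.$$

With $v=s'/(1+s)$ we have $(1+s)(1-v)=1-s/m$. The remaining volume is therefore at most

$$v_n\,n^{2m+1}\int_\ell^{e-1}(1+s)^{m-1}(1-s/m)^{n-m}\,ds=O(n^{2m+1-C_0/m})\,v_n.$$

This is $O(n^{-d})v_n$ once $C_0$ is large enough. ∎

We also use the Carbery–Wright inequality for log-concave distributions [7, Thm. 8]. If $f$ has degree at most $D$ and $\|f\|_2^2=\mathbb Ef(U)^2>0$, then, with $C$ absolute,

$$\mathbb P\big(|f(U)|\le\alpha\|f\|_2\big)\le CD\,\alpha^{1/D}.\tag{8}$$

## III. Ellipsoid and other quadratic bounds on $\Lambda$

In this section $d=2$. The outer ellipsoids of [1] have center $c\mathbf 1$ and semi-axis $\sqrt{(nc-1)c}$ along $\mathbf 1$. On them, $\sum_ix_i\ge nc-\sqrt{nc(nc-1)}\ge1/2$. By Lemma 3, the resulting bounds have volume $\Omega((e/2)^n)\operatorname{vol}(\Lambda)$ for every choice of $c$.

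Those ellipsoids were required to pass through the unit vectors $\mathbf e_i$. Dropping that requirement removes the exponential loss.

**Proposition 1.** *Let $n\ge2$, and let $\mathcal B$ be the closed ball with center $\mathbf 1/e$ and radius $\sqrt{n-2}/e$. Then*

$$\big\{x\in\mathcal S:\ (1-n^{-1/2})q_2\ge2s+\sqrt n\,s^2\big\}\ \subseteq\ \Lambda\ \subseteq\ \mathcal S\setminus\mathcal B.$$

*The relative volume errors are $O(n^{-1/2})$ on the left and $O(n^{-1})$ on the right.*

*Proof.* The ball is $\{W\ge0\}$, and $W<0$ on $\Lambda$ by Lemma 1(ii). Apply (7) and Lemma 4 with $\eta=n^{-2}$.

The left set is $\Lambda_P$ for $P=W+(q_2/\sqrt n+\sqrt n\,s^2)/2$. Since $2s\sqrt{q_2}\le q_2/\sqrt n+\sqrt n\,s^2$, Lemma 1(iii) shows that $P>0$ on $\mathcal S\setminus\Lambda$. Apply Lemma 4 with $\eta=n^{-3/2}$. ∎

The inner bound in Proposition 1 uses a hyperboloid. An ellipsoid cannot replace it.

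**Proposition 2.** *With the supremum taken over all ellipsoids $\mathcal E$ such that $\mathcal S\setminus\mathcal E\subseteq\Lambda$,*

$$\lim_{n\to\infty}\ \sup_{\mathcal E}\frac{\operatorname{vol}(\mathcal S\setminus\mathcal E)}{\operatorname{vol}(\Lambda)}=\exp\Big(\frac{e-1}{e^2}-\frac12\Big)=0.7653\ldots$$

*The inner ellipsoid of [1] with center $2\cdot\mathbf 1$ attains this limit.*

*Proof.* Put $\tau_*=(e-1)/e^2$ and $a_\tau=\theta(1+\tau/n)$. By Lemma 3,

$$\operatorname{vol}(a_\tau\mathcal S)/\operatorname{vol}(\Lambda)\to e^{\tau-1/2}.$$

*Attainment.* The stated ellipsoid gives an inner bound by [2, Prop. 19]. Substituting its semi-axes shows that it contains $au$ exactly when

$$a^2|u-u_0|^2\le\Big(1-\frac1n\Big)\frac{(a-\theta)(4n-a-\theta)}{(1-\theta)(4n-1-\theta)}.$$

This fails for $a<\theta$. For $u\in\mathcal T$ and $\theta\le a\le a_\tau$, the left side is $(e^{-2}+o(1))/n$ and the right side is at most $(\tau/(e-1)+o(1))/n$. So it also fails there when $\tau<\tau_*$. This gives the lower bound.

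*Optimality.* Consider any sequence of admissible ellipsoids $\{Q\le0\}$. Then $Q\le0$ on $K=\{au:r(u)\le a\le1\}$, the closure of $\mathcal S\setminus\Lambda$. By Lemma 3, all but a vanishing fraction of $\Lambda$ lies in $a_1\mathcal S$. By radial integration and dominated convergence, it suffices to prove

$$\mathbb P\big(Q(a_\tau U)>0\big)\to0\quad\text{for each fixed }\tau>\tau_*.\tag{9}$$

Write $Q(x)=A(x)+\beta(x-\theta u_0)$, with $A$ affine and $\beta$ a positive definite quadratic form. Then $A\le0$ on $K$. Let $G$ be the matrix of the form $v\mapsto\beta(v-(\sum_iv_i)u_0)$. Averaging $Q(\mathbf e_i)\le0$ over $i$ gives

$$-A(u_0)\ge(1-\theta)^2\beta(u_0)+\operatorname{tr}(G)/n>0.$$

Normalize so that $A(u_0)=-1$. Then $\beta(u_0)\le4$ and $\operatorname{tr}G\le n$.

*The affine part.* We claim that

$$\mathbb P\big(A(a_\gamma U)>0\big)\to0\quad\text{for each fixed }\gamma>0.\tag{10}$$

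Fix $R>0$. If $|u-u_0|\le R/n$, then Lemma 1(i) gives $r(u)\le\theta(1+O(n^{-2}))$, so $a_\gamma u\in K$. The convex set $\{u\in\partial\mathcal S:A(a_\gamma u)>0\}$ therefore misses the ball of radius $R/n$ about $u_0$. Hence it lies in a half-space $\langle v,u-u_0\rangle\ge R/n$ with $|v|=1$. Since $\operatorname{Var}\langle v,U\rangle\le n^{-2}$, its probability is at most $R^{-2}$. This proves (10).

*The quadratic part.* Let $Z=n\beta(a_\tau U-\theta u_0)$ and $\xi=Y-\mathbf 1$. The triangle inequality for $\sqrt\beta$ gives

$$\sqrt Z\le a_\tau\frac{\sqrt{n\,\xi^{\mathsf T}G\xi}}{\sum_iY_i}+O(n^{-1/2}).$$

Here $\xi^{\mathsf T}G\xi$ has mean at most $n$ and variance at most $8\operatorname{tr}(G^2)\le8n\|G\|$, where $\|G\|$ is the operator norm. Thus $Z$ is bounded in probability. If $\|G\|=o(n)$, then $Z\le e^{-2}+o(1)$ with probability tending to one.

Let $\delta=-nA(\theta u_0)\ge0$. Passing to subsequences, we may assume that $\delta\to\infty$ or that $\delta$ is bounded.

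*Case 1: $\delta\to\infty$.* We have $\mathbb EA(a_\tau U)\le-\delta/(2n)$. By (8), $\mathbb P(n|A(a_\tau U)|\le\sqrt\delta)\to0$. Together with (10), this shows that $nA(a_\tau U)\to-\infty$ in probability, and (9) follows.

*Case 2: $\delta$ is bounded.* Let $b$ be the component of $\nabla A$ orthogonal to $\mathbf 1$. For $\theta\le a\le1$,

$$-A(au)\le\delta/n+2(a-\theta)-a\langle b,u-u_0\rangle.\tag{11}$$

If $b\ne0$, take $a=a_1$ and $u=u_0+b/(n|b|)$. Then $au\in K$, so (11) gives $|b|=O(1)$. In particular, $A(U)\to-1$ in probability.

Next take any $u\in\partial\mathcal S$ and $a=r(u)$. Lemma 1 gives $r(u)-\theta=O(|u|^2)$. Hence (11) and $Q(r(u)u)\le0$ give $\beta(r(u)u-\theta u_0)=O(|u|)$, and so $u^{\mathsf T}Gu=O(|u|)$. By homogeneity,

$$v^{\mathsf T}Gv\le C\Big(\sum_iv_i\Big)|v|\le C\sqrt n\,|v|^2\qquad(v\ge0).$$

Splitting a vector into its positive and negative parts gives $\|G\|=O(\sqrt n)$.

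Finally, choose $0<\gamma<\tau-\tau_*$. Write $a_\tau U=(1-t)a_\gamma U+tU$, where $nt\to(\tau-\gamma)/(e-1)$. With probability tending to one,

$$nQ(a_\tau U)\le-\frac{\tau-\gamma}{e-1}+e^{-2}+o(1)<0.$$

This proves (9). ∎

## IV. Polynomial inner and outer bounds on $\Lambda$

Near $\kappa=0$, (4) makes $V_d$ an outer test for even $d$ and an inner test for odd $d$. For the opposite side we use the nonnegative polynomial

$$H=y\,q_d+y^{d+1-2k}\,\bar V_h^2,$$

which has degree at most $d$. The exponent $d+1-2k$ is $0$ for odd $d$ and $-1$ for even $d$. By (7) and $\ell=o(y)$,

$$H=o(|\Phi|)+O(y\,n^{1-d})\quad\text{on }\Sigma.\tag{12}$$

**Lemma 5.** *There is a constant $B>0$ such that $\sigma V_d+BH>0$ at every point of $\mathcal N$ with $\sigma\Phi\ge0$.*

*Proof.* By (5), we may assume $|\Phi|\le q_{d+1}$, and it suffices to show $q_{d+1}=O(H)$. Let $R=12\,k!$.

If $q_k\le Ry^k$, then $\max_iz_i\le R^{1/k}y$. Hence $q_{d+1}\le R^{1/k}y\,q_d$.

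Suppose $q_k>Ry^k$. Since $d\ge k$, we have $|\Phi|\le\sqrt{\kappa_0}\,q_k\le q_k/(9k)$. Using (2) with $j=h$, and $n^{-h}=y^k$, we get

$$|\bar V_h|\ge\frac{q_k}{2k}-\frac32|\Phi|-h!\,y^k\ge\frac{q_k}{4k}.$$

Therefore $q_{d+1}\le q_k^{(d+1)/k}\le y^{d+1-2k}q_k^2\le16k^2H$. ∎

The cubic outer bound needs one explicit inequality, which is proved in the Appendix.

**Lemma 6.** *Let $f=W+q_3/3+2s(s^2-q_2)$. There is an absolute constant $c>0$ such that $f\le-cq_2^2$ on $\Lambda$.*

**Proposition 3.** *The four upper bounds in Theorem 1 hold.*

*Proof.* Define

$$L_I=V_d+BH\,\mathbf 1\{d\text{ even}\},\qquad L_O=V_d-BH\,\mathbf 1\{d\text{ odd}\}.$$

By (4) and Lemma 5, $L_I>0$ on $\mathcal N\setminus\Lambda$ and $L_O<0$ on $\mathcal N\cap\Lambda$. By (7) and (12), each equals $(1+o(1))\Phi+O(\eta)$ on $\Sigma$. Here $\eta=n^{-d}$ when $H$ is absent and $\eta=yn^{1-d}$ when it is present. The corresponding values of $n\eta$ are the orders in Theorem 1. We now correct these polynomials away from $\mathcal N$ so that Lemma 4 applies.

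*Inner bounds.* Let $P=L_I+Cs^d$. On $\mathcal S\setminus\Lambda$, Lemma 1(iii) gives $s>\kappa/9$. Also $L_I\ge V_d$, which is bounded on $\mathcal S$ uniformly in $n$. Hence $P>0$ on $\mathcal S\setminus\Lambda$ for a large constant $C$. On $\Sigma$, $s^d=o(|\Phi|)+O(n^{-d})$, so Lemma 4 applies.

*Outer bound for $d=2$.* This is in Proposition 1.

*Outer bounds for $d\ge4$.* Let

$$P=L_O-C_1\bar V_2^2(-V_2)^{h-2}+C_2W\bar V_1^{2h-2}.$$

Both new terms have degree at most $2h$. Both are nonpositive on $\Lambda$, where $W\le0$ and $-V_2\ge s^2$.

The identity $q_2=-2V_2+2s-s^2$ gives $\kappa\le3|V_2|^{1/2}+2|V_2|$ on $\Lambda$. So $-V_2$ and $|\bar V_2|$ are bounded below by a positive constant on $\Lambda\setminus\mathcal N$. A large $C_1$ therefore makes $P\le0$ on $\Lambda$, for every $C_2\ge0$.

On $\mathcal D$ we have $q_2\le2s$ and $s\ge2/n$. Thus $q_i=O(s^{3/2})$ for $3\le i\le d$, and $V_j,\bar V_j=O(s)$. The form of $V_d$ in Lemma 2 then gives

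$$P\ge\frac s8-C's^{3/2}+C_2\frac s8\Big(\frac s2\Big)^{2h-2},$$

with $C'$ independent of $C_2$. This is positive for large $C_2$.

On $\Sigma$, (7) shows that both new terms are $o(|\Phi|)+O(yn^{-2h})$. Since $yn^{-2h}\le\eta$, Lemma 4 applies.

*Outer bound for $d=3$.* Here $y=n^{-1/2}$. Let

$$P=f+\frac{7s}n-\frac7{2n^2}-Cy\,q_3.$$

Expansion gives $f=V_2+q_3/3-\frac72s^2+4sV_2+4s^3$. By Lemma 2, there are constants $c_1,c_2$ with

$$P=V_3+c_1V_1V_2+c_2V_1^3-\tfrac72\bar V_1^2-Cy\,q_3.\tag{13}$$

Let $x\in\Lambda$. By Lemma 6 and $s\le q_2/2$, we have $P\le0$ unless $0<s\le q_2/2=O(1/n)$. In that remaining range, (2), (13) and $q_2^2\le q_1q_3$ give

$$P\le\Phi/2+O(q_4+q_2q_3)-Cy\,q_3.$$

There $q_4+q_2q_3=O(y\,q_3)$, so $P\le0$ for large $C$.

On $\mathcal D$, $f\ge W-s^2/25\ge s/20$ and $y\,q_3=o(s)$, so $P>0$. On $\Sigma$, (13) gives $P=(1+o(1))\Phi+O(yn^{-2})$. Lemma 4 completes the proof. ∎

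## V. Limits on polynomial bounds on $\Lambda$

Let $P^*$ be the average of $P$ over all permutations of the coordinates. If $\Lambda_P$ is an inner or an outer bound, so is $\Lambda_{P^*}$. Averaging need not preserve the volume of the bound. We need only that it preserves the correct answer at one point near the boundary.

**Lemma 7.** *There is $c_0>0$, depending only on $d$, with the following property. Let $\eta\le1/n$ and $n^{-d-1}=o(\eta)$. Suppose $\deg P\le d$ and $\Lambda_P$ is an inner or outer bound with relative error at most $c_0n\eta$. Then for large $n$ there is $x\in\Sigma$ with $|\Phi(x)|\le3\eta$ such that $P^*(x)>0$ in the outer case and $P^*(x)\le0$ in the inner case.*

*Proof.* On $\mathcal T$, the proof of Lemma 2 gives

$$\log r(u)=-1-\Phi(u/e)=-1-\Psi\Big(0,\sum_iu_i^2,\dots,\sum_iu_i^{d+1}\Big)+O(n^{-d-1}).$$

The Taylor polynomial of order $d$ of $e^{-1-\Psi}$ thus yields a symmetric polynomial $\tilde r(u)$ with $\tilde r/r=1+O(n^{-d-1})$ on $\mathcal T$. Its degree is at most $d(d+1)$.

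Put $x_\varphi(u)=e^\varphi\tilde r(u)u$ and $f_\varphi(u)=P(x_\varphi(u))$. The degree of $f_\varphi$ is bounded in terms of $d$. By (8), $\mathbb E|f_\varphi(U)|\ge c\|f_\varphi\|_2$ for some $c=c(d)>0$.

Consider the outer case. For $\varphi\in[\eta,2\eta]$ and $u\in\mathcal T$, the point $x_\varphi(u)$ lies in $\mathcal S\setminus\Lambda$ and has $\Phi=\varphi+o(\eta)$. By (6) and Lemma 3, there is such a $\varphi$ for which the event

$$F=\{f_\varphi(U)\le0\}\cup\{U\notin\mathcal T\}$$

has probability $O(c_0)+o(1)$. In particular $\|f_\varphi\|_2>0$ when $c_0$ is small. For small $c_0$, the Cauchy–Schwarz inequality gives

$$\mathbb E[f_\varphi\mathbf 1_{\mathcal T}]\ge\mathbb E|f_\varphi|-2\,\mathbb E[|f_\varphi|\mathbf 1_F]\ge\big(c-2\sqrt{\mathbb P(F)}\big)\|f_\varphi\|_2>0.$$

By symmetry, the left side equals $\mathbb E[P^*(x_\varphi(U))\mathbf 1_{\mathcal T}]$. So the required point exists.

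In the inner case, use $\varphi\in[-2\eta,-\eta]$ and $F=\{f_\varphi(U)>0\}\cup\{U\notin\mathcal T\}$. The same argument gives $\mathbb E[f_\varphi\mathbf 1_{\mathcal T}]\le0$. ∎

Next we construct rate vectors with prescribed power sums. Write $m_j(x)=n^{j-1}q_j(x)$.

**Lemma 8.** *There is $\rho>0$ such that the following holds for large $n$. Let $\zeta\ge0$, and let $\mu\in\mathbb R^{d+1}$ satisfy $|\mu_j-j!|\le\rho$ for all $j$. Then there is $X(\mu,\zeta)\in\mathbb R_+^n$, continuous in $\mu$, with*

$$m_j=\mu_j+n^{j-1}\zeta^j\quad(1\le j\le d+1),\qquad q_{d+2}=\zeta^{d+2}+O(n^{-d-1}).$$

*Proof.* Gauss–Laguerre quadrature gives distinct positive nodes $t_1,\dots,t_{d+1}$ and positive weights $\omega_i$ with $\sum_i\omega_it_i^j=j!$ for $0\le j\le d+1$. The Jacobian in $t$ of the moments of orders $1,\dots,d+1$ is a rescaled Vandermonde matrix, so it is invertible. By the implicit function theorem, nearby moments $\mu$ and nearby weights are realized by nearby nodes, continuously in $\mu$.

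Choose weights $n_i/n\to\omega_i$, with integers $n_i$ summing to $n-1$. Give $n_i$ coordinates of $z$ the value $t_i/n$, using the perturbed nodes. Give the last coordinate the value $\zeta$. ∎

**Proposition 4.** *The four lower bounds in Theorem 1 hold.*

*Proof.* Suppose a bound has relative error at most $c_0n\eta$, with $\eta$ chosen below. Let $x$ be the point from Lemma 7. Then $m_j(x)=j!+o(1)$ for $j\le d+2$. Every point constructed below has the same $q_1$ as $x$ and has $\kappa=o(1)$, so it lies in $\mathcal S\cap\mathcal N$.

*Both errors are $\Omega(n^{1-d})$.* Take $\eta=\epsilon n^{-d}$, with $\epsilon$ a small constant. Let $x^\pm=X(\mu^\pm,0)$, where $\mu_j^\pm=m_j(x)$ for $j\le d$ and $\mu^\pm_{d+1}=m_{d+1}(x)\pm\rho/2$.

Symmetric polynomials of degree at most $d$ are functions of $q_1,\dots,q_d$. So each of $P^*$ and $V_d$ takes the same value at $x$, $x^+$ and $x^-$. By (2),

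$$(1+o(1))\,\Phi(x^\pm)=\pm\frac{\sigma\rho}{2(d+1)}n^{-d}+O(\eta+n^{-d-1}).$$

For small $\epsilon$, one of $x^\pm$ is in $\Lambda$ and the other is not. In the outer case the first gives $P^*(x)\le0$. In the inner case the second gives $P^*(x)>0$. Either contradicts the choice of $x$.

*The additional factor $n^{1/k}$.* Now let the bound be inner if $d$ is even and outer if $d$ is odd. Take $\eta=\epsilon n^{1/k-d}$. We will represent $x$, as seen by symmetric polynomials of degree at most $d$, as a mixture of two points.

The first point has one heavy user and lies on the boundary. Put $\gamma=(\rho/3)^{1/k}$ and $\zeta=\gamma y$. Then $n^{j-1}\zeta^j=\gamma^jn^{j/k-1}$, which is $o(1)$ for $j\le h$ and equals $\rho/3$ for $j=k$. For $|t|\le\rho/3$, let $x'=X(\mu,\zeta)$ with

$$\mu_j=\begin{cases}m_j(x)-n^{j-1}\zeta^j,&j\le h,\\ m_k(x)-\rho/3+t,&j=k,\\ j!,&k<j\le d+1.\end{cases}$$

The points $x$ and $x'$ share $q_1,\dots,q_h$, and hence $V_h$. Also $q_k(x')=q_k(x)+tn^{-h}$, while $\Phi(x)$, $q_{k+1}(x)$ and $q_{k+1}(x')$ are all $o(n^{-h})$. By (2) with $j=h$,

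$$(1+o(1))\,\Phi(x')=(-1)^h\,t\,n^{-h}/k+o(n^{-h}).$$

By continuity, we may fix $t$ so that $\Phi(x')=0$.

For the second point, note that $|m_j(x')-m_j(x)|=O(n^{d/k-1})$ for $j\le d$. Put $\lambda=c'n^{1-d/k}$. If the constant $c'$ is small, then $\lambda\le1/2$ and the numbers

$$\mu_j''=\frac{m_j(x)-\lambda m_j(x')}{1-\lambda}\quad(j\le d),\qquad \mu''_{d+1}=(d+1)!$$

are within $\rho$ of $j!$. Let $x''=X(\mu'',0)$. All three points share $q_1,\dots,q_h$.

Since $2k>d$, a symmetric polynomial $J$ of degree at most $d$ is affine in $(q_k,\dots,q_d)$ once $q_1,\dots,q_h$ are fixed. Therefore

$$J(x)=\lambda J(x')+(1-\lambda)J(x'').\tag{14}$$

Apply (14) to $V_d$, using (2) at $x$ and (4) at $x'$:

$$(1-\lambda)\,\sigma V_d(x'')\ge\frac{\lambda\zeta^{d+1}}{2(d+1)}-O(\eta+n^{-d}).$$

Here $\lambda\zeta^{d+1}=c'\gamma^{d+1}n^{1/k-d}$, so the right side is positive for small $\epsilon$ and large $n$. By (4), $\sigma\Phi(x'')>0$.

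Finally apply (14) to $P^*$. If $d$ is odd, then $x',x''\in\Lambda$, so $P^*(x)\le0$. If $d$ is even, then $x''\in\mathcal S\setminus\Lambda$ and $x'$ is in the closure of that set, so $P^*(x)>0$. Each conclusion contradicts Lemma 7. ∎

Propositions 3 and 4 together prove Theorem 1.

## VI. Conclusion

For many users, the inner ellipsoid of [1] is asymptotically the best possible ellipsoid, yet it misses about $23.5\%$ of the volume of $\Lambda$. The hyperboloid and ball of Proposition 1 have vanishing errors, of the optimal order among all quadratic inequalities. Theorem 1 gives the optimal orders for every higher fixed degree.

The lower bounds concern a single inequality and the set $\Lambda$. We make no claim about systems of inequalities or about outer bounds on the queueing stability region. The leading constants in Theorem 1 remain open, as does the case where $d$ grows with $n$.

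## Appendix: Proof of Lemma 6

Write $q=q_2$. On $\Lambda$ we have $q\le(1+s)^2\le e^2$ and $q_3\le q^{3/2}\le(1+s)q$. By Lemma 1(ii), $s\le s_+\equiv\sqrt{1+q}-1\le q/2$.

Substituting $q=(1+s)^2$ and $q_3=(1+s)^3$ into $f$ gives

$$\chi(s)=-\tfrac16-s-\tfrac72s^2+\tfrac13s^3\le-\tfrac16-s-\tfrac{17}6s^2<-0.07\qquad(s\le2).$$

*Case 1: $s\le0$.* Replace $q_3$ by $(1+s)q$. The resulting upper bound on $f$ is affine in $q\in[0,(1+s)^2]$. Its endpoint values are $s+2s^3\le0$ and $\chi(s)$. Hence $f\le-0.07q\le-0.07q^2$.

*Case 2: $s>0$ and $q\ge1/9$.* Replace $q_3$ by $q^{3/2}$. The resulting upper bound is convex in $s\ge0$, so it suffices to check the endpoints $\max\{0,\sqrt q-1\}$ and $s_+$.

At $s=0$, where $q\le1$, it is at most $-q/6$. At $s=\sqrt q-1$ it equals $\chi(s)$. At $s=s_+\in[0.054,2]$ it equals

$$-\tfrac92s^2+\tfrac13(2s+s^2)^{3/2}.$$

This is negative exactly when $(2+s)^3<\frac{729}4s$. That inequality holds at $0.054$ and at $2$, and so between them by convexity. By compactness, $f$ is at most a negative absolute constant in this case.

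*Case 3: $s>0$ and $q<1/9$.* At least two coordinates are nonzero, so the infimum in (1) is attained at some $t=e^\lambda$. At this point

$$\sum_i\frac{tz_i}{1+tz_i}=1,\qquad \sum_i\log(1+tz_i)\le1+\log t.$$

At $t=1$ the first sum is at most $1+W\le1$, so the minimizer satisfies $t\ge1$. By Jensen's inequality and $q_1\ge1$, that sum is at least $t/(1+tq)$. Hence $t\le9/8$.

Now use $\log(1+v)\ge v-\frac{v^2}2+\frac{v^3}3-\frac{v^4}4$, together with $q_4\le q^2$ and $\log t\le(t-1/t)/2$. These give

$$W+\frac{q_3}3\le-\frac{(t-1)^2}{2t^2}+\frac{(t-1)q}2+\frac{t^3q^2}4\le\Big(\frac{t^2}8+\frac{t^3}4\Big)q^2<0.52\,q^2.$$

If $s\ge q/3$, then $2s(q-s^2)\ge\frac23\cdot\frac{35}{36}q^2>0.64\,q^2$, so $f\le-0.12\,q^2$. If $s<q/3$, then $f\le W+q_3/3\le-q/18$. ∎
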